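\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\GP}{\mathrm{GP}}
\newcommand{\Sym}{\mathrm{S}}
\newcommand{\eps}{\varepsilon}

\title{Characterizing Isotropic Gaussian Processes\\ on Finite Spaces of Graphs by Flipping One Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Borovitskiy, Karimi, Somnath and Krause that describes all isotropic Gaussian processes on finite spaces of graphs.
Flipping one edge changes the signs of some Walsh coefficients of the process, which forces the coefficients to be uncorrelated. The weights in the theorem are then their variances.
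The proof evaluates no character sums. It needs no description of the automorphism group, no distance-transitivity, no orthogonality relations and no eigenvalues.
The same sign change identifies isotropic kernels with nonnegative functions of the Laplacian.
We also give direct proofs of the two accompanying theorems on equivalence classes of graphs: the quotient graph formula and the hardness result.
\end{abstract}

\section{Introduction}

A Gaussian process prior expresses what is assumed about an unknown function before any data arrive \citep{rasmussen2006}.
A common assumption is \emph{isotropy}: the prior should not change under the symmetries of the domain.
To work with this assumption, one needs to know which kernels satisfy it.

\citet{bksk2023} answer this question for functions whose inputs are unweighted graphs on $n$ nodes.
Their main structural theorem says that the isotropic kernels are exactly the nonnegative combinations of $d+1$ explicit kernels, where $d$ is the number of possible edges.
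It underlies their algorithm for evaluating such kernels.

In this work we prove that theorem, at full strength, by following what two kinds of symmetry do to the coefficients of the process.
The statement is Theorem~\ref{thm:main}, and the complete proof is in Section~\ref{sec:class}.
The rest of the paper recovers the other theorems of \citet{bksk2023}.
None of our proofs relies on anything beyond elementary linear algebra.

\subsection{Gaussian Processes}

On a finite set $X$, a centered Gaussian process $f\sim\GP(0,k)$ is a centered Gaussian vector $(f(x))_{x\in X}$ with \emph{kernel} $k(x,y)=\E f(x)f(y)$.
The kernel is a positive semidefinite matrix and determines the law of $f$.

\subsection{Spaces of Graphs and Their Equivalence Classes}

Fix $n$ nodes, and decide whether edges are directed and whether loops are allowed.
The number $d$ of possible edges is then $n^2$, $n(n-1)$, $n(n+1)/2$ or $n(n-1)/2$, and the set of graphs is $\V=\{0,1\}^d$.
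We assume $d\ge1$ and put $[d]=\{1,\dots,d\}$.
We write $x\oplus y$ for coordinatewise addition modulo $2$, $|x|$ for the number of ones in $x$, and $e_i$ for the $i$th unit vector.
A permutation $\sigma\in\Sym_d$ acts by $\sigma(x)=(x_{\sigma(1)},\dots,x_{\sigma(d)})$.

Relabeling the nodes permutes the possible edges, so every subgroup $H\subseteq\Sym_n$ acts on $\V$ by coordinate permutations.
We denote the orbit of $x$ by $\overline{x}$, and write $x\sim_H y$ when $\overline{x}=\overline{y}$.
For $H=\Sym_n$ this relation is graph isomorphism.

\subsection{Previous Work and Contribution}
\label{sec:previous}

The characterization is the hypercube analog of the theorem of \citet{schoenberg1942} on spheres, and in coding theory it goes back to \citet{delsarte1973}.
In the study of fitness landscapes, \citet{weinberger1991} and \citet{stadler1999} described stationary and isotropic random fields through their Fourier coefficients.
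Recent versions appear in \citet{doumont2025}, for Hamming graphs, and in \citet[Theorem~4.2]{damase2026}.
We know of three routes to it.

The first is Fourier analysis.
\citet{bksk2023} quote the description of the automorphism group of the cube as $\mathbb{Z}_2^d\rtimes\Sym_d$.
They expand the process in Walsh functions and compute the covariance of two coefficients as a double character sum, which factorizes and vanishes by orthogonality.
A standard variant views $k$ as a convolution operator and computes its eigenvalues.

The second is representation theory, where one splits the functions on $\V$ into irreducible subspaces and applies Bochner's characterization of invariant kernels \citep{vallentin2008,bachoc2009}.

The third is the theory of association schemes, and it has three steps.
Distance-transitivity reduces isotropic kernels to combinations of distance matrices.
A change of basis rewrites these in terms of Walsh functions.
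Finally, orthogonality of the resulting idempotents turns positive semidefiniteness into nonnegativity of the weights.
The shortest form of the middle step that we know is the generating function identity of \citet[Lemma~4.1]{godsil2010}.

Our proof is closest to the first route.
We keep its plan of expanding the process and using permutations to equate variances.
In place of the computation we use the folklore observation that an expectation vanishes if a symmetry reverses its sign.
For the converse we use the classical description of Kravchuk polynomials as elementary symmetric polynomials in signs, which is the content of their generating function \citep[Chapter~5]{macwilliams1977}.

For equivalence classes, the test based on three kernel values is due to \citet{gartner2003} and is also used by \citet{bksk2023}.
The quantity it tests is a squared maximum mean discrepancy \citep{gretton2012}.
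Relating a graph to its quotient through the characteristic matrix of a partition is standard \citep[Section~9.3]{godsil2001}.

\emph{Our contributions} are proofs, not new theorems:
(1)~we prove the characterization by one cycle of implications that needs neither a Fourier computation nor any of the three steps above;
(2)~we derive the Laplacian description from the same sign change;
(3)~we prove the hardness result directly from positive definiteness, which makes it independent of quotient graphs and equitable partitions.

\section{Isotropic Priors on Spaces of Graphs}

The \emph{metagraph} $\G$ has vertex set $\V$ and joins $x$ to $x\oplus e_i$ for each $i\in[d]$.
Each step changes one coordinate, so the shortest-path distance between $x$ and $y$ is $|x\oplus y|$.

\begin{definition}
A process $f\sim\GP(0,k)$ on $\V$, and its kernel $k$, are \emph{isotropic} if $k(\phi(x),\phi(y))=k(x,y)$ for all $x,y\in\V$ and every automorphism $\phi$ of $\G$.
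\end{definition}

\subsection{Characterizing the Isotropic Class}
\label{sec:class}

The \emph{Walsh functions} are $w_T(x)=\prod_{i\in T}(-1)^{x_i}$ for $T\subseteq[d]$.
They form a basis of $\R^{\V}$.
Indeed, the indicator of a point is a product of functions of single bits $x_i$, each of which is a combination of $1$ and $(-1)^{x_i}$.
So the Walsh functions span, and there are $2^d$ of them.
From the definition,
\begin{equation}\label{eq:rules}
w_T(x\oplus e_i)=
\begin{cases}
-w_T(x), & i\in T,\\
\phantom{-}w_T(x), & i\notin T,
\end{cases}
\qquad\qquad
w_T(\sigma(x))=w_{\sigma(T)}(x).
\end{equation}

The main theorem of \citet[Section~2.1]{bksk2023} is the equivalence of (a) and (c) below.
They first establish the equivalence of (a) and (b) as a separate theorem. Here it is a byproduct.

\begin{theorem}\label{thm:main}
For $f\sim\GP(0,k)$ on $\V$, the following are equivalent.
\begin{enumerate}
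\item[(a)] The process $f$ is isotropic.
\item[(b)] $k(x\oplus z,y\oplus z)=k(x,y)=k(\sigma(x),\sigma(y))$ for all $x,y,z\in\V$ and $\sigma\in\Sym_d$.
\item[(c)] There are $\alpha_0,\dots,\alpha_d\ge0$ such that
\[
k(x,y)=\sum_{j=0}^d\alpha_j\,G_{d,j}(x,y),
\qquad\text{where}\qquad
G_{d,j}(x,y)=\sum_{T\subseteq[d],\ |T|=j}w_T(x)w_T(y).
\]
\item[(d)] The value $k(x,y)$ depends only on $|x\oplus y|$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b).
Translations and coordinate permutations are automorphisms of $\G$.

\smallskip
(b)$\Rightarrow$(c).
Expand $f=\sum_T\eps_Tw_T$.
Each $\eps_T$ is a fixed linear combination of the values of $f$, so the numbers $\E\eps_S\eps_T$ are determined by $k$.
By (b), they do not change when $f(x)$ is replaced by $f(x\oplus e_i)$ or by $f(\sigma(x))$.
Now apply \eqref{eq:rules}.
\begin{itemize}
\item If $S\ne T$, take $i$ lying in exactly one of them.
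The first replacement turns $\eps_S\eps_T$ into $-\eps_S\eps_T$.
Hence $\E\eps_S\eps_T=0$.
\item If $|S|=|T|=j$, take $\sigma$ with $\sigma(S)=T$.
The second replacement makes $\eps_S$ the coefficient of $w_T$.
Hence $\E\eps_S^2=\E\eps_T^2$. Call this nonnegative number $\alpha_j$.
\end{itemize}
Therefore $k(x,y)=\E f(x)f(y)=\sum_T\alpha_{|T|}\,w_T(x)w_T(y)$.

\smallskip
(c)$\Rightarrow$(d).
With $s_i=(-1)^{x_i+y_i}$ we have
\begin{equation}\label{eq:symmetric}
G_{d,j}(x,y)=\sum_{|T|=j}\ \prod_{i\in T}s_i.
\end{equation}
This is symmetric in the signs $s_1,\dots,s_d$, so it depends only on how many of them are negative. That number is $|x\oplus y|$.

\smallskip
(d)$\Rightarrow$(a).
Automorphisms of a graph preserve shortest-path distance.
\end{proof}

\subsection{Spectral Form and Computation of Isotropic Kernels}

Let $\mathbf{A}$ be the adjacency matrix of $\G$ and let $\mathbf{\Delta}=d\mathbf{I}-\mathbf{A}$ be its Laplacian.
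As $\G$ is $d$-regular, the symmetric and the random walk normalized Laplacians both equal $\mathbf{L}=\mathbf{\Delta}/d$.
For $\Phi:\R\to[0,\infty)$, the \emph{$\Phi$-kernel} of a symmetric Laplacian $\mathbf{M}$ is the matrix
\[
\Phi(\mathbf{M})=\sum_r\Phi(\lambda_r)\,v_rv_r^{\top},
\]
where the $v_r$ form an orthonormal eigenbasis of $\mathbf{M}$ with eigenvalues $\lambda_r$.
We use the standard inner product throughout.
Rescaling the inner product, or passing from $\mathbf{\Delta}$ to $\mathbf{L}$, does not change the class of $\Phi$-kernels on $\G$.

\begin{theorem}\label{thm:spectrum}
The functions $2^{-d/2}w_T$ form an orthonormal basis of $\R^{\V}$, with $\mathbf{\Delta}w_T=2|T|\,w_T$ and $\mathbf{L}w_T=(2|T|/d)\,w_T$.
\end{theorem}

\begin{proof}
If $i$ lies in exactly one of $S$ and $T$, the bijection $x\mapsto x\oplus e_i$ negates $w_Sw_T$, so $\sum_xw_S(x)w_T(x)=0$.
Also $w_T^2=1$.
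Finally, by \eqref{eq:rules},
\[
(\mathbf{\Delta}w_T)(x)=\sum_{i=1}^d\bigl(w_T(x)-w_T(x\oplus e_i)\bigr)=2|T|\,w_T(x).\qedhere
\]
\end{proof}

\begin{corollary}
A kernel on $\V$ is isotropic if and only if it is a $\Phi$-kernel on $\G$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:spectrum}, $\Phi(\mathbf{\Delta})=\sum_{j=0}^d2^{-d}\Phi(2j)\,G_{d,j}$.
The weights $2^{-d}\Phi(2j)$ are arbitrary nonnegative numbers, so these are exactly the kernels in Theorem~\ref{thm:main}(c).
\end{proof}

The recurrence used for evaluating isotropic kernels also follows.
Let $G_{d,j,m}$ be the value of \eqref{eq:symmetric} when $m$ of the $d$ signs are negative.
Empty products equal $1$ and empty sums equal $0$, which also covers $d=0$ and $j>d$.

\begin{theorem}\label{thm:recurrence}
We have $G_{d,j}(x,y)=G_{d,j,|x\oplus y|}$, and for $1\le j,m\le d$,
\[
G_{d,j,m}=G_{d-1,j,m-1}-G_{d-1,j-1,m-1}.
\]
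The boundary values are $G_{d,0,m}=1$, $G_{d,j,0}=\binom{d}{j}$ and $G_{1,1,m}=(-1)^m$.
\end{theorem}

\begin{proof}
The first claim and the boundary values are read off from \eqref{eq:symmetric}.
For the recurrence, fix $i$ with $s_i=-1$.
The sets $T$ avoiding $i$ contribute $G_{d-1,j,m-1}$, and those containing $i$ contribute $-G_{d-1,j-1,m-1}$.
\end{proof}

\section{Invariant Priors on Equivalence Classes}

Fix a subgroup $H\subseteq\Sym_n$. Averaging over $H$ turns a prior on graphs into a prior on their classes.

\begin{definition}
The \emph{$H$-invariant version} of $f\sim\GP(0,k)$ is $f_{/H}(x)=|H|^{-1}\sum_{\sigma\in H}f(\sigma(x))$.
Its kernel is denoted by $k_{/H}$.
\end{definition}

The elements of $H$ that send $x$ to a given point of $\overline{x}$ form a coset of the stabilizer of $x$.
Each point of $\overline{x}$ therefore occurs equally often in the sum, and
\begin{equation}\label{eq:average}
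k_{/H}(x,y)=\frac{1}{|\overline{x}|\,|\overline{y}|}\sum_{x'\in\overline{x}}\ \sum_{y'\in\overline{y}}k(x',y').
\end{equation}

The \emph{quotient graph} $\G_{/H}$ has the orbits as its vertices, with weights $\mathbf{B}_{CC'}=\sum_{x\in C}\sum_{y\in C'}\mathbf{A}_{xy}$.
Its symmetric normalized Laplacian is $\mathbf{L}_{/H}=\mathbf{I}-\mathbf{D}^{-1/2}\mathbf{B}\mathbf{D}^{-1/2}$, where $\mathbf{D}$ is the diagonal matrix of row sums of $\mathbf{B}$.
The next two results are those of \citet[Section~3]{bksk2023}.

\begin{theorem}\label{thm:quotient}
If $k=\Phi(\mathbf{L})$, then
$k_{/H}(x,y)=|\overline{x}|^{-1/2}\,|\overline{y}|^{-1/2}\,\Phi(\mathbf{L}_{/H})_{\overline{x}\,\overline{y}}$.
\end{theorem}

\begin{proof}
The matrix $\mathbf{L}_{/H}$ is the restriction of $\mathbf{L}$ to the $H$-invariant functions, written in the basis of normalized orbit indicators.
Appendix~\ref{app:quotient} gives the details.
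\end{proof}

\subsection{Hardness of Kernel Computation}

\begin{theorem}\label{thm:hardness}
Let $k$ be a $\Phi$-kernel on $\G$ with $\Phi>0$. Then
\[
x\sim_Hy
\quad\Longleftrightarrow\quad
k_{/H}(x,x)+k_{/H}(y,y)-2k_{/H}(x,y)=0.
\]
Thus three exact evaluations of $k_{/H}$ decide whether $x\sim_Hy$. For $H=\Sym_n$ they decide graph isomorphism.
\end{theorem}

\begin{proof}
Let $\mathbf{K}$ be the matrix of $k$, and put $u=\mathbf{1}_{\overline{x}}/|\overline{x}|-\mathbf{1}_{\overline{y}}/|\overline{y}|\in\R^{\V}$.
By \eqref{eq:average}, the displayed combination of kernel values equals $u^{\top}\mathbf{K}u$.
The eigenvalues of $\mathbf{K}$ are values of $\Phi$, so $\mathbf{K}$ is positive definite.
Hence $u^{\top}\mathbf{K}u=0$ exactly when $u=0$, that is, when $\overline{x}=\overline{y}$.
\end{proof}

\section{Discussion and Conclusion}

The proof of Theorem~\ref{thm:main} saves work in three places.
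The covariances of the coefficients are never computed, so it is enough to know that the Walsh functions form a basis.
The weights arise as variances, so their sign needs no spectral argument.
The implications form a cycle, so we need not find all automorphisms of $\G$, or show that they act transitively on pairs at a given distance.

The theorem is classical, and the Fourier and association scheme proofs can also be written briefly once their standard tools are granted.
What is gained over them is that those tools are no longer needed.
Only second moments enter, so the argument also applies to non-Gaussian processes.
For $\R^p$-valued processes it goes through with $\eps_S\eps_T^{\top}$ in place of $\eps_S\eps_T$, and the weights become positive semidefinite $p\times p$ matrices.

For the hardness result, the original proof passes through equitable partitions, the quotient formula and an injective feature map.
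The proof above uses none of these, and applies to any positive definite kernel averaged over any partition of a finite set.

\appendix

\section{Kernels on Quotient Graphs and the Proof of Theorem~\ref{thm:quotient}}
\label{app:quotient}

\begin{proof}
Let $\mathbf{Q}$ have one column $|C|^{-1/2}\mathbf{1}_C$ for each orbit $C$.
These columns form an orthonormal basis of the $H$-invariant functions on $\V$.
By \eqref{eq:average},
\[
k_{/H}(x,y)=|\overline{x}|^{-1/2}\,|\overline{y}|^{-1/2}\,\bigl(\mathbf{Q}^{\top}\Phi(\mathbf{L})\mathbf{Q}\bigr)_{\overline{x}\,\overline{y}},
\]
so it suffices to show that $\mathbf{Q}^{\top}\Phi(\mathbf{L})\mathbf{Q}=\Phi(\mathbf{L}_{/H})$.

Since $\G$ is $d$-regular, $\mathbf{D}_{CC}=d\,|C|$. Therefore
\[
\mathbf{L}_{/H}=\mathbf{I}-\tfrac1d\,\mathbf{Q}^{\top}\mathbf{A}\mathbf{Q}=\mathbf{Q}^{\top}\mathbf{L}\mathbf{Q}.
\]
The group $H$ acts by automorphisms of $\G$, so $\mathbf{L}$ maps $H$-invariant functions to $H$-invariant functions.
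The projection $\mathbf{Q}\mathbf{Q}^{\top}$ fixes such functions, and thus
\[
\mathbf{L}\mathbf{Q}=\mathbf{Q}\mathbf{Q}^{\top}\mathbf{L}\mathbf{Q}=\mathbf{Q}\mathbf{L}_{/H}.
\]
If $\mathbf{L}_{/H}v=\lambda v$, it follows that $\mathbf{L}\mathbf{Q}v=\lambda\mathbf{Q}v$, and so
\[
\mathbf{Q}^{\top}\Phi(\mathbf{L})\mathbf{Q}v=\Phi(\lambda)\,v=\Phi(\mathbf{L}_{/H})v.
\]
The eigenvectors of the symmetric matrix $\mathbf{L}_{/H}$ span the space of functions on orbits, which gives the required identity.
\end{proof}

\end{document}
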